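# HORIZON VERSUS RANDOMNESS IN STOCHASTIC SEARCH FOR A GLOBAL MINIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarłowski's convergence theorem for stochastic search asks for a strict decrease of the expected objective value over $s+1$ steps rather than over one. We determine how much randomness this can save for continuous methods with arbitrarily short steps and $k\ge2$ random outcomes per step. Consider the real analytic functions on the $d$-dimensional cube whose local minima are all global. Each of them admits such methods satisfying the hypotheses of the theorem if and only if $k^{s+1}\ge d+1$. For the Rayleigh quotient we find the optimal horizon for every symmetric matrix. We also give a $C^\infty$ function on a disc, with a single local minimum, for which no pair $(k,s)$ suffices.

*Key words and phrases.* Stochastic optimization, multi-step Lyapunov condition, random bits, Lebesgue covering theorem, edgewise subdivision.

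**1. Introduction.** A stochastic search for the minimum of $f\colon A\to\mathbb R$ is a recursion $x_{t+1}=T_t(x_t,y_t)$ driven by independent random inputs $y_t$. The convergence theorems of [14, 18] assume that certain steps strictly decrease the expected value of $f$ from every non-optimal point. With algorithms that move gradually in mind, Tarłowski [17] showed that, under a continuity assumption, a strict decrease over $s+1$ consecutive steps is enough. A related finite-step criterion appears in [15]. We call $s+1$ the *horizon*.

These results do not say which problems require a long horizon, or how much a long horizon can achieve. If randomness is free, horizon one usually suffices: draw a point uniformly from a small ball and keep it if it is better. Perturbations drawn from a ball are also the standard way of escaping saddle points [12]. We therefore allow only $k$ random outcomes per step, for example one toss of a coin.

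The question then has an exact answer. For analytic functions on a cube with no non-global local minima, whose non-optimal stationary points form a set of dimension $q$, the worst-case optimal horizon is

$$s+1=\lceil\log_k(q+2)\rceil. \tag{1.1}$$

In particular, every increase of $s$ brings new polynomial problems within reach of the theorem of [17], even when the method may be designed for the problem. In a fixed dimension the gain stops at a logarithmic horizon. For smooth functions, on the other hand, no horizon need compensate for a shortage of outcomes.

We know of no earlier result on this trade-off. The covering arguments in our lower bounds belong to the tradition of Lusternik and Schnirelmann. Arguments of this kind bound the branching of algorithms [16], the number of outcomes of random motion planners [8] and list sizes in replicable learning [5]. A topological obstruction to deterministic continuous stabilization is given in [2]. Huang and Zhang [10] prove non-convergence of probabilistic direct search with too few polling directions, which concerns a different resource and a particular algorithm.

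The main step here is to attain the covering bound with one autonomous method that has no memory and never increases $f$ in expectation. The splitting maps used for this come from the edgewise subdivision [7] and the interval algorithm for random number generation [9]. Our smooth example is a variant of the spiral valley of Curry [4], see also [1].

Section 2 states the results. Section 3 collects the tools, and Section 4 constructs a method on a simplicial complex. Sections 5 and 6 contain the proofs of the main theorems.

**2. The methods and the optimal horizon.** Let $A$ be a compact metric space and let $f\colon A\to\mathbb R$ be continuous, with $\min f=0$. Put $A^\star=f^{-1}(0)$. Local minima are understood in the non-strict sense. As in [17], we consider

$$X_{t+1}=T_t(X_t,Y_t),$$

where $X_0,Y_0,Y_1,\dots$ are independent and $Y_t$ has distribution $\nu_t$. A pair $(T,\nu)$ is called a *method*. It may depend on $f$ in any way.

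A method has *$k$ outcomes* if $\nu$ is concentrated on at most $k$ points $y_i$. It is then described by the maps $F_i=T(\cdot,y_i)$ and their probabilities $p_i>0$, and its transition operator is

$$Pg(x)=\sum_i p_i\,g(F_ix).$$

It is *$r$-local* if $\operatorname{dist}(F_ix,x)\le r$ for all $i$ and $x$. For a family $U_0$ of methods with finitely many outcomes, the hypotheses of [17] read as follows.

- **(A)** All the maps $F_i$ are continuous.
- **(B)** $Pf\le f$ for every method in the family.
- **(C$_s$)** $P_0P_1\cdots P_sf(x)<f(x)$ for all $x\notin A^\star$ and all operators $P_0,\dots,P_s$ of methods in $U_0$.

By [17, Theorem 1], these conditions give $Ef(X_t)\to0$ provided that $U_0$ is compact, all methods used satisfy (B), and the schedule contains infinitely many runs of $s+1$ consecutive methods from $U_0$.

We call $(k,s)$ *admissible* for $f$ if for every $r>0$ some $r$-local method with $k$ outcomes satisfies (A), (B) and (C$_s$). Allowing families would change nothing, since each member of a family satisfying these conditions satisfies them on its own. Throughout, $k\ge2$ and $s\ge0$.

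The pair $(A,f)$ is *tame* if $A\subset\mathbb R^N$ and $f$ are definable in an o-minimal expansion of the real field. This covers semialgebraic functions and, by [6], functions that are real analytic in a neighbourhood of a cube $A$. A point $x$ of a cube $A$ is *stationary* if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in A$.

**Theorem 1.** *Let $(A,f)$ be tame and let every local minimum of $f$ be global. Assume that either*

(a) *$k^{s+1}\ge\dim A+1$, or*

(b) *$A=[-1,1]^d$, $f$ is analytic near $A$, the stationary points outside $A^\star$ form a set of dimension at most $q$, and $k^{s+1}\ge q+2$.*

*Then $(k,s)$ is admissible for $f$. For each $r>0$ the method can be chosen with equally likely outcomes and with $P^{s+1}f\le\rho f$ for some $\rho<1$.*

The assumption on local minima is necessary, because (C$_s$) fails at a non-global local minimum when $r$ is small. The next theorem shows that neither inequality can be improved.

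**Theorem 2.** *Let $0\le q\le d-1$, $A=[-1,1]^d$ and*

$$f(x)=1-(x_1\cdots x_{q+1})^2+\sum_{j>q+1}x_j^2. \tag{2.1}$$

*Every local minimum of $f$ is global, and the stationary points outside $A^\star$ form a set of dimension $q$. Suppose that the first $s+1$ methods satisfy* (A), *are $\frac1{s+1}$-local, and have $k_0,\dots,k_s$ outcomes, where*

$$k_0k_1\cdots k_s\le q+1.$$

*Then there is a starting point $x$ such that $f(x)\le1\le f(X_{s+1})$ almost surely. In particular, $(k,s)$ is not admissible for $f$ if $k^{s+1}<q+2$.*

Together these theorems give (1.1) and the following statement.

**Corollary 1.** *The pair $(k,s)$ is admissible for all functions analytic near $[-1,1]^d$ whose local minima on the cube are global if and only if $k^{s+1}\ge d+1$.*

For example, let $s\ge1$ and $d=2^s$. For the polynomial $1-(x_1\cdots x_d)^2$ the pair $(2,s)$ is admissible and $(2,s-1)$ is not.

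The same effect occurs for the Rayleigh quotient, where every non-optimal critical point has a direction of negative curvature. Here the steps need not be short. Let $H$ be a real symmetric matrix of order $d+1$ with distinct eigenvalues $0=\lambda_1<\dots<\lambda_l$, where $l\ge2$. Let $n_j$ be the number of eigenvalues not exceeding $\lambda_j$, counted with multiplicity. We metrize the projective space $\mathbb{RP}^d$ by the angle between lines, so that its diameter is $\pi/2$.

**Theorem 3.** *Let $A=\mathbb{RP}^d$, let $f([x])=\langle Hx,x\rangle/|x|^2$ and let $0<r<\pi/2$. An $r$-local method with $k$ outcomes satisfying* (A), (B) *and* (C$_s$) *exists if and only if*

$$k^{s+1}\ge\max_{2\le j\le l}\frac{n_j}{n_{j-1}}. \tag{2.2}$$

Finally, smoothness cannot replace tameness in Theorem 1.

**Theorem 4.** *Let $A$ be the closed unit disc in $\mathbb C$. Put $f(x)=1$ for $|x|=1$, and*

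$$f(x)=1-e^{2-2u}+e^{-u}\big(\operatorname{Im}(xe^{-iu})\big)^2,\qquad u=\frac1{1-|x|^2},$$

*for $|x|<1$. Then $f$ is $C^\infty$ and its only local minimum is at $0$. If $r\le1/(2\ln k+20)$, then every $r$-local method with $k$ outcomes satisfying* (A) *and* (B) *maps the unit circle into itself. Hence no schedule of such methods converges to $A^\star$ from the circle, and no pair $(k,s)$ is admissible.*

**Remark 1.** The negative results remain true when the state includes auxiliary parameters, such as a velocity or a step size. It is enough that the outcome maps be continuous on the enlarged state space and that $f$ and locality refer to the position. In Theorems 2 and 3 one fixes the initial parameters and uses the same proofs. Theorem 4 is applied to each value of the parameters separately.

**Remark 2.** In Theorem 1, condition (B) cannot be strengthened to the monotonicity $f(F_ix)\le f(x)$ of [17, Theorem 2]. Take $f(x)=1-x^2$ on $[-1,1]$. A continuous map $F$ that moves points by less than $1$ vanishes somewhere, and monotonicity forces this to happen at $0$. Thus $F(0)=0$.

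**Remark 3.** The method in Theorem 1 is built from a triangulation of $f$. We make no claim about the cost of computing it or about the size of $\rho$.

**3. Some facts from topology and tame geometry.** We use three known theorems.

*Triangulation of functions* [3, Theorem 4.5]. Let $A$ be compact and definable, let $f\colon A\to\mathbb R$ be continuous and definable, and let $\Sigma\subset A$ be definable. There are a finite simplicial complex $K$ and a definable homeomorphism $h\colon|K|\to A$ such that $f\circ h$ is affine on every simplex and $\Sigma$ is a union of images of open simplices.

*Lebesgue's covering theorem* [11]. If finitely many relatively open sets cover $[-1,1]^n$ and none of them meets two opposite faces, then some point belongs to $n+1$ of them. (This follows from the version for closed sets by shrinking the cover.)

*The Borsuk–Ulam theorem* [13]. Every continuous odd map $S^n\to\mathbb R^m$ with $m\le n$ has a zero.

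We also need two simple lemmas.

**Lemma 1.** *Let a method satisfy* (B), *and let $P^tf(x)=f(x)$ for some $t\ge1$. Then $P^jf(x)=f(x)$ for all $j\le t$, and $P^{t-1}f(F_ix)=f(F_ix)$ for all $i$.*

*Proof.* The first claim follows from $f\ge Pf\ge P^2f\ge\cdots$. For the second, observe that

$$0=Pf(x)-P^tf(x)=\sum_ip_i\,(f-P^{t-1}f)(F_ix)$$

and that every term is non-negative. □

Given $s+1$ successive methods and a sequence $\omega$ of their outcomes, let $S_\omega\colon A\to A$ be the corresponding composition of outcome maps.

**Lemma 2.** *If there are $x\in A$ and $c>0$ with $f(x)\le c\le f(S_\omega x)$ for all $\omega$, then these methods do not satisfy both* (B) *and* (C$_s$).

*Proof.* We have $P_0\cdots P_sf(x)\ge c$. This contradicts (C$_s$) if $x\notin A^\star$, and it contradicts (B) if $x\in A^\star$. □

**4. Random descent on a simplicial complex.** In this section $A=|K|$ for a finite simplicial complex $K$ in a Euclidean space. The function $f$ is affine on every simplex, and all its local minima are global. The *carrier* of a point is the simplex containing it in its relative interior.

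Let $b_\sigma$ be the barycentre of the simplex $\sigma$. Every $x\in A$ has a unique representation

$$x=\sum_\sigma a_\sigma(x)\,b_\sigma,\qquad a_\sigma(x)\ge0,\qquad\sum_\sigma a_\sigma(x)=1,$$

in which the simplices with $a_\sigma(x)>0$ form a chain $\sigma_0\subsetneq\dots\subsetneq\sigma_m$. The functions $a_\sigma$ are the coordinates of the barycentric subdivision, so they are continuous. The carrier of $x$ is $\sigma_m$. Put

$$L_\sigma(x)=\sum_{\dim\sigma'<\dim\sigma}a_{\sigma'}(x),\qquad J_\sigma(x)=\big(L_\sigma(x),\,L_\sigma(x)+a_\sigma(x)\big).$$

The non-empty intervals among these are $J_{\sigma_0}(x),\dots,J_{\sigma_m}(x)$, from left to right. They are disjoint and cover $(0,1)$ except for $m$ points, which we call the *break points* of $x$. Thus

$$\#\{\text{break points of }x\}\le\dim(\text{carrier of }x). \tag{4.1}$$

We first split $x$ into $k$ points with mean $x$. For $i=0,\dots,k-1$ let

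$$\tau_ix=k\sum_\sigma\Big|J_\sigma(x)\cap\Big[\frac ik,\frac{i+1}k\Big]\Big|\;b_\sigma,$$

where $|\cdot|$ denotes length. Each $\tau_i$ is continuous. The points $\tau_ix$ lie in the closed carrier of $x$ and their mean is $x$. Hence

$$\frac1k\sum_if(\tau_ix)=f(x). \tag{4.2}$$

The partition of $(0,1)$ belonging to $\tau_ix$ is obtained by restricting the partition belonging to $x$ to $(i/k,(i+1)/k)$ and rescaling. Therefore, for $u\in(0,1)$,

$$u\text{ is a break point of }\tau_ix\iff\frac{i+u}k\text{ is a break point of }x. \tag{4.3}$$

Next we push these points downhill. For each $\sigma$, choose a vertex $z_\sigma$ minimizing $f$ among the vertices of all simplices containing $\sigma$. Let $y$ have carrier $\sigma$. Those simplices form a neighbourhood of $y$ on which $f\ge f(z_\sigma)$. Since local minima are global,

$$f(z_\sigma)\le f(y),\quad\text{with strict inequality if }f(y)>0. \tag{4.4}$$

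Put $u_i=(i+1)/k$ and define

$$h_{i,\sigma}(x)=\max\Big\{0,\ \min\big\{u_i-L_\sigma(x),\ L_\sigma(x)+a_\sigma(x)-u_i\big\}\Big\},$$

$$R_ix=\tau_ix+\sum_\sigma h_{i,\sigma}(x)\,(z_\sigma-\tau_ix).$$

**Lemma 3.** *Each $R_i$ is a continuous map of $A$ into itself. The points $R_ix$ and $\tau_ix$ lie in a common simplex, and $f(R_ix)\le f(\tau_ix)$. If $i=k-1$ or $u_i$ is a break point of $x$, then $R_ix=\tau_ix$. In all other cases $f(R_ix)<f(\tau_ix)$, provided that $f(\tau_ix)>0$.*

*Proof.* Continuity is clear from the formula. We have $0\le h_{i,\sigma}\le1/2$, and $h_{i,\sigma}(x)>0$ exactly when $u_i\in J_\sigma(x)$. If $u_i=1$ or $u_i$ is a break point, there is no such $\sigma$, and so $R_ix=\tau_ix$.

Otherwise there is exactly one such $\sigma$. The formula for $\tau_ix$ gives positive weight to $b_\sigma$ and all remaining weight to barycentres of faces of $\sigma$. Hence $\sigma$ is the carrier of $\tau_ix$. The point $R_ix$ is a convex combination of $\tau_ix$ and $z_\sigma$ with positive weight on $z_\sigma$. These two points lie in a common simplex, on which $f$ is affine. The claims now follow from (4.4). □

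The following proposition is the core of Theorem 1.

**Proposition 1.** *Let $D\colon A\to A$ be continuous. Assume that for every $x$ either $f(Dx)<f(x)$, or $Dx=x$ and $f$ is constant on the carrier of $x$. Then the method with equally likely outcomes $F_i=R_i\circ D$ satisfies*

$$Pf\le f\circ D\le f. \tag{4.5}$$

*If $t\ge1$ and $P^tf(x)=f(x)>0$, then $Dx=x$ and the carrier $\sigma$ of $x$ satisfies*

$$k^t-1\le\dim\sigma\le\dim A-1.$$

*Proof.* Inequality (4.5) follows from Lemma 3 and (4.2).

Let $P^tf(x)=f(x)>0$. By Lemma 1, $Pf(x)=f(x)$. By (4.5) and the assumption on $D$, we have $Dx=x$, and $f$ is constant on $\sigma$. Hence $f(\tau_ix)=f(x)>0$ for every $i$. Since $Pf(x)=f(x)$, none of the inequalities $f(R_ix)\le f(\tau_ix)$ is strict. By Lemma 3,

$$\tfrac1k,\dots,\tfrac{k-1}k\text{ are break points of }x,\qquad F_ix=\tau_ix\ \text{ for all }i. \tag{4.6}$$

We show by induction on $t$ that all the numbers $j/k^t$, $0<j<k^t$, are break points of $x$. For $t=1$ this is (4.6). For $t\ge2$, Lemma 1 and (4.6) give

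$$P^{t-1}f(\tau_ix)=f(\tau_ix)>0.$$

By the induction hypothesis, the numbers $j/k^{t-1}$, $0<j<k^{t-1}$, are break points of every $\tau_ix$. By (4.3), every multiple of $k^{-t}$ in $(0,1)$ that is not a multiple of $1/k$ is a break point of $x$. The remaining multiples are covered by (4.6), which completes the induction. Now (4.1) gives $\dim\sigma\ge k^t-1$.

Finally, $f(z_\sigma)<f(x)$ by (4.4), while $f$ is constant on $\sigma$. So $z_\sigma$ is not a vertex of $\sigma$, and $\sigma$ is a proper face of another simplex. □

**5. Proofs of Theorem 1 and Theorem 2.**

*Proof of Theorem 1.* We may assume that $f\not\equiv0$. Fix $r>0$. In case (b) let $\Sigma$ be the definable set of stationary points outside $A^\star$, and in case (a) let $\Sigma=\varnothing$. Triangulate $f$ compatibly with $\Sigma$. After repeated subdivision, the image in $A$ of every simplex has diameter at most $r/4$. We identify $A$ with $|K|$, but keep the original metric.

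Let $c_v(x)$ be the barycentric coordinates of $x$ with respect to the vertices $v$ of $K$, and put

$$D_1x=\frac{\sum_vc_v(x)e^{-f(v)}\,v}{\sum_vc_v(x)e^{-f(v)}}.$$

This map is continuous and preserves carriers. If $f$ is constant on the carrier of $x$, then $D_1x=x$. Otherwise $f(v)$ and $e^{-f(v)}$ have strictly negative covariance under the weights $c_v(x)$, so $f(D_1x)<f(x)$. Let $\mu$ be the least positive value of $f$ at a vertex. Applying Jensen's inequality to the denominator, we obtain

$$f(D_1x)\le e^{f(x)-\mu}f(x). \tag{5.1}$$

In case (a) let $D_2$ be the identity. In case (b) let $D_2x$ be the Euclidean projection of $x-\eta\nabla f(x)$ onto the cube, computed in the original coordinates. If $L$ is a Lipschitz constant of $\nabla f$, then

$$f(D_2x)\le f(x)-\Big(\frac1\eta-\frac L2\Big)|D_2x-x|^2.$$

For small $\eta>0$, the map $D_2$ therefore moves points by at most $r/2$, fixes the stationary points and strictly decreases $f$ elsewhere.

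In both cases $D=D_1\circ D_2$ satisfies the assumption of Proposition 1. The resulting method satisfies (A) and (B). The points $D_2x$ and $\tau_iDx$ lie in a common simplex, and so do $\tau_iDx$ and $R_iDx$. Hence the method is $r$-local.

Suppose that $P^{s+1}f(x)=f(x)>0$, and let $\sigma$ be the carrier of $x$. In case (a), Proposition 1 gives $k^{s+1}\le\dim A$, a contradiction. In case (b), the equality $Dx=x$ implies that $x\in\Sigma$. The relative interior of $\sigma$ then lies in $\Sigma$, so $k^{s+1}-1\le\dim\sigma\le q$, again a contradiction. This proves (C$_s$).

On the set $\{f\le\mu/2\}$, inequalities (4.5) and (5.1) give $P^{s+1}f\le Pf\le e^{-\mu/2}f$. On the compact set $\{f\ge\mu/2\}$, the ratio $P^{s+1}f/f$ is continuous and less than $1$. Thus $P^{s+1}f\le\rho f$ for some $\rho<1$. □

*Proof of Theorem 2.* Put $n=q+1$. At a stationary point of (2.1) we have $x_j=0$ for $j>n$. If moreover $x_1\cdots x_n\ne0$, then $|x_1|=\dots=|x_n|=1$, and the point is a global minimum. The remaining stationary points form the set

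$$\{x_1\cdots x_n=0,\ x_j=0\text{ for }j>n\},$$

which has dimension $q$. None of them is a local minimum, since an arbitrarily small change makes the product non-zero.

Let $I=[-1,1]^n\times\{0\}\subset A$, so that $f\le1$ on $I$. Suppose that for every $x\in I$ there is an $\omega$ with $f(S_\omega x)<1$. The first $n$ coordinates of such a point $S_\omega x$ are non-zero. Hence the relatively open sets

$$O_{\omega,\varepsilon}=\{x\in I:\ \varepsilon_j(S_\omega x)_j>0\text{ for }j=1,\dots,n\},\qquad\varepsilon\in\{-1,1\}^n,$$

cover $I$. Since $|S_\omega x-x|\le1$, the set $O_{\omega,\varepsilon}$ misses each face $\{x_j=-\varepsilon_j\}$. By Lebesgue's theorem, some point belongs to $n+1$ of these sets. For a fixed $\omega$ they are pairwise disjoint. So there are at least $q+2$ sequences $\omega$, contrary to the assumption.

This gives the required starting point, and the last assertion follows from Lemma 2. □

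**6. Proofs of Theorem 3 and Theorem 4.**

*Proof of Theorem 3.* Let $E_j$ be the eigenspace of $\lambda_j$ and let $V_j=E_1\oplus\dots\oplus E_j$, so that $\dim V_j=n_j$. We regard $f$ as an even function on $S^d$.

*Necessity.* Every continuous $r$-local map $F$ of $\mathbb{RP}^d$ lifts to a continuous odd map of $S^d$: send $x$ to the unit vector on the line $F[x]$ that makes an acute angle with $x$. Hence the maps $S_\omega$ have odd lifts too.

Suppose that $k^{s+1}n_{j-1}<n_j$ for some $j\ge2$. The orthogonal projections of all the vectors $S_\omega x$ onto $V_{j-1}$ define a continuous odd map from the unit sphere of $V_j$ to a space of dimension at most $n_j-1$. By the Borsuk–Ulam theorem it has a zero $x$. Then $f(x)\le\lambda_j\le f(S_\omega x)$ for all $\omega$, and Lemma 2 applies.

*Sufficiency.* Assume (2.2). We construct continuous odd maps of $S^d$ close to the identity. Let $\delta>0$ be small, with $\delta<1/\lambda_l$, and put

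$$Dx=\frac{x-\delta Hx}{|x-\delta Hx|}.$$

This map fixes the unit eigenvectors. It strictly decreases $f$ elsewhere, because $(1-\delta\lambda)^2$ is strictly decreasing on $[0,\lambda_l]$.

Fix $j\ge2$ and choose bases of $E_j$ and $V_{j-1}$. For $e\in E_j$, extend the list of its coordinates by zeros and cut it into consecutive blocks $e_1,e_2,\dots$ of length $n_{j-1}$. We regard each block as a vector in $V_{j-1}$. For $0\le i<k$ define linear maps $C_i\colon E_j\to V_{j-1}$ and $G_i\colon E_j\to E_j$ by

$$C_ie=e_i\ \ (i\ge1),\qquad C_0=-\sum_{i\ge1}C_i,\qquad(G_ie)_b=e_{kb+i}\ \ (b\ge1).$$

The map $G_i$ is well defined because $kb+i>b$. Put

$$W_t=\{e\in E_j:\ e_b=0\text{ for }1\le b<k^t\}.$$

By (2.2), $\dim E_j\le(k^{s+1}-1)n_{j-1}$. Hence $W_{s+1}=\{0\}$.

Consider the unit vectors

$$x=v+\sqrt{1-|v|^2-|w|^2}\;e+w,$$

where $v\in V_{j-1}$, $w\in V_j^\perp$, $e\in E_j$, $|e|=1$ and $|v|^2+|w|^2<1/2$. They form an open set, and these sets are disjoint for different $j$. In the coordinates $(v,e,w)$,

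$$f=\lambda_j-Q(v)+\langle(H-\lambda_j)w,w\rangle,\qquad Q(v)=\langle(\lambda_j-H)v,v\rangle,$$

and $Q$ is positive definite on $V_{j-1}$. With $\eta=\delta\max\{0,\tfrac14-|v|^2-|w|^2\}$, define

$$M_i(v,e,w)=\Big(v+\eta C_ie,\ \frac{e+\eta G_ie}{|e+\eta G_ie|},\ w\Big).$$

Do this for every $j\ge2$, and let $M_i$ be the identity elsewhere. For small $\delta$ the maps $F_i=M_i\circ D$ are well defined, continuous, odd and $r$-local. We give them equal probabilities. Since $\sum_iC_i=0$,

$$\frac1k\sum_if(M_ix)=f(x)-\frac{\eta^2}k\sum_iQ(C_ie) \tag{6.1}$$

on each of the open sets above. Thus $Pf\le f\circ D\le f$, which is (B).

We claim that $P^tf(x)=f(x)>0$ implies that $x\in E_j$ for some $j\ge2$, and that $x\in W_t$. Let $t=1$. Then $f(Dx)=f(x)$, so $x$ is an eigenvector. By (6.1), all $C_ix$ vanish, so $x\in W_1$. It also follows that $F_ix$ is a positive multiple of $x+\frac\delta4G_ix\in E_j$.

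Assume the claim for $t$, and let $P^{t+1}f(x)=f(x)>0$. By Lemma 1 and the induction hypothesis, $x$ and all $F_ix$ belong to $W_t$. Therefore $G_ix\in W_t$ for all $i$. This means that the blocks $x_b$ vanish for $k\le b<k^{t+1}$. Since also $x\in W_1$, we get $x\in W_{t+1}$, which proves the claim.

As $W_{s+1}$ contains no unit vector, (C$_s$) holds. □

*Proof of Theorem 4.* In the open disc, every derivative of $f-1$ is bounded by $e^{-u}$ times a polynomial in $u$. Hence $f$ is $C^\infty$ up to the boundary. For $x=|x|e^{i\theta}$ with $|x|<1$ we have

$$f(x)=1-e^{2-2u}+e^{-u}|x|^2\sin^2(u-\theta). \tag{6.2}$$

Thus $f\ge0$, with equality only at $0$.

Let $0<|x|<1$. If $\sin(u-\theta)\ne0$, a small change of $\theta$ decreases $f$. If $\sin(u-\theta)=0$, we decrease $f$ by decreasing $u$ with $u-\theta$ fixed. Every point of the unit circle is a limit of points with $\sin(u-\theta)=0$, and at these points $f<1$. So $0$ is the only local minimum.

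Now take a method as in the theorem, with maps $F_j$ and probabilities $p_j$. Set $u=\infty$ on the unit circle and define

$$\gamma_j(\theta)=F_j(e^{i\theta}),\qquad u_j=\min_{\theta\in\mathbb R}u(\gamma_j(\theta)).$$

Locality gives $|\gamma_j|\ge1-r\ge1/2$ and $u_j\ge1/(2r)\ge\ln k+10$. We must show that every $u_j$ is infinite. Suppose not, and choose an index $m$ maximizing $p_me^{-2u_m}$. Then $u_m<\infty$.

We first show that $\gamma_m$ crosses a ridge of $f$ at a point where $u\le u_m+2\pi$. By locality, $\gamma_m$ has a continuous argument $\vartheta(\theta)$ with $|\vartheta(\theta)-\theta|<\pi/2$. Choose $\theta_0$ with $u(\gamma_m(\theta_0))=u_m$. Decrease $\theta$ from $\theta_0$, and stop at the first value $\theta_1$ for which

$$\theta_1=\theta_0-2\pi\quad\text{or}\quad u(\gamma_m(\theta_1))=u_m+2\pi.$$

The function $\psi=u\circ\gamma_m-\vartheta$ is finite and continuous on $[\theta_1,\theta_0]$, and

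$$\psi(\theta_1)-\psi(\theta_0)>\big(u(\gamma_m(\theta_1))-u_m\big)+(\theta_0-\theta_1)-\pi\ge\pi.$$

Hence $\sin^2\psi(\theta)=1$ for some $\theta\in[\theta_1,\theta_0]$, and at this value $u(\gamma_m(\theta))\le u_m+2\pi$.

For $x=e^{i\theta}$, formula (6.2) and the choice of $m$ give

$$Pf(x)-f(x)\ge\frac{p_m}4e^{-u_m-2\pi}-\sum_jp_je^{2-2u_j}\ge p_me^{-2u_m}\Big(\frac14e^{u_m-2\pi}-ke^2\Big).$$

The right-hand side is positive, because $u_m\ge\ln k+10$ and $10>2+2\pi+\ln4$. This contradicts (B). □

**References**

1. Absil P.-A., Mahony R., Andrews B., *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., **16** (2005), 531–547.
2. Bhat S. P., Bernstein D. S., *A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon*, Systems Control Lett., **39** (2000), 63–70.
3. Coste M., *An Introduction to O-minimal Geometry*, Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.
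4. Curry H. B., *The method of steepest descent for non-linear minimization problems*, Quart. Appl. Math., **2** (1944), 258–261.
5. Dixon P., Pavan A., Vander Woude J., Vinodchandran N. V., *List and certificate complexities in replicable learning*, Advances in Neural Information Processing Systems, **36** (2023).
6. van den Dries L., *A generalization of the Tarski–Seidenberg theorem, and some nondefinability results*, Bull. Amer. Math. Soc., **15** (1986), 189–193.
7. Edelsbrunner H., Grayson D. R., *Edgewise subdivision of a simplex*, Discrete Comput. Geom., **24** (2000), 707–719.
8. Farber M., *Invitation to Topological Robotics*, European Mathematical Society, Zürich, 2008.
9. Han T. S., Hoshi M., *Interval algorithm for random number generation*, IEEE Trans. Inform. Theory, **43** (1997), 599–611.
10. Huang C., Zhang Z., *Non-convergence analysis of probabilistic direct search*, arXiv:2606.01320, 2026.
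11. Hurewicz W., Wallman H., *Dimension Theory*, Princeton University Press, 1941.
12. Jin C., Ge R., Netrapalli P., Kakade S. M., Jordan M. I., *How to escape saddle points efficiently*, Proceedings of the 34th International Conference on Machine Learning, 2017, 1724–1732.
13. Matoušek J., *Using the Borsuk–Ulam Theorem*, Springer, Berlin, 2003.
14. Ombach J., Tarłowski D., *Nonautonomous stochastic search in global optimization*, J. Nonlinear Sci., **22** (2012), 169–185.
15. Qin Y., Cao M., Anderson B. D. O., *Lyapunov criterion for stochastic systems and its applications in distributed computation*, IEEE Trans. Automat. Control, **65** (2020), 546–560.
16. Smale S., *On the topology of algorithms, I*, J. Complexity, **3** (1987), 81–89.
17. Tarłowski D., *Sufficient conditions for the convergence of non-autonomous stochastic search for a global minimum*, Univ. Iagel. Acta Math., **49** (2011), doi:10.4467/20843828AM.12.005.0457.
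18. Tarłowski D., *Nonautonomous stochastic search for global minimum in continuous optimization*, J. Math. Anal. Appl., **412** (2014), 631–645.
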